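# Lag thresholds for a penalized least squares selection of covariance and variogram mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many lags a penalized least squares contrast needs in order to select the right mixture for every value of the true parameter. Consider a nugget plus Matérn covariances with prescribed smoothness indices, the finite ones differing by integers and an infinite one meaning a Gaussian component. Besides lag 0, each component of the lowest smoothness costs two lags and every other component costs four. This count is necessary and sufficient wherever the lags are placed. For the six-parameter variogram made of a nugget, a Matérn component of unknown smoothness and a power component, any nine positive lags suffice, and some sets of eight do not.

**AMS subject classifications:** Primary 62M30, 62F12; secondary 62M10, 41A05.

**Keywords and phrases:** least squares contrast, model selection, underfitting, identifiability, Matérn covariance, rule of signs.

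## 1. Introduction

Let $X$ be a stationary time series or an isotropic random field whose covariance, or variogram, $C_0$ is a sum with nonnegative weights of components taken from a dominating list. Let $\mathcal H$ be a set of $K$ distinct lags, understood as distances, and let $T_n$ estimate $\gamma_0=(C_0(h),\,h\in\mathcal H)$.

A sub-model $P$ specifies how many components of each family are retained, and $p$ is its number of parameters. The weights vary in compact intervals containing 0, and the other parameters in compact intervals; these ranges are the same for all components of one family. We write $\Gamma_P\subset\mathbb R^K$ for the set of vectors produced by $P$, and $P_0$ for the smallest sub-model containing $C_0$. The selected model is

$$\widehat P_n\in\arg\min_P\Big\{\operatorname{dist}(T_n,\Gamma_P)^2+\frac{c_n}{n}\,p\Big\},\tag{1.1}$$

and we assume throughout that

$$\sqrt n\,(T_n-\gamma_0)=O_{\mathbb P}(1),\qquad c_n\to\infty,\qquad c_n=o(n).\tag{1.2}$$

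Building on [6], Guyon and Hardouin [5] bound the underfitting subset $M_n^-=\{\widehat P_n\not\supseteq P_0\}$ and the overfitting subset of this criterion. They assume that the lags determine the parameter, note that this can be hard to check, and suggest increasing $K$. We ask how far $K$ has to be increased.

We say that $\mathcal H$ *identifies* the dominating model if two of its functions that agree on $\mathcal H$ are equal, with no bounds imposed on their parameters. We say that $\mathcal H$ *selects* if $\mathbb P(\widehat P_n=P_0)\to1$ for every $C_0$ and all compact ranges containing its parameters.

The Matérn correlations are

$$M_\nu(z)=\frac{2^{1-\nu}}{\Gamma(\nu)}z^\nu\mathcal K_\nu(z)\quad(0<\nu<\infty),\qquad M_\infty(z)=e^{-z^2},$$

so that $M_{1/2}(z)=e^{-z}$. We treat two settings, which contain the two applications of [5].

**Covariance mixtures.** The dominating model has a nugget and $k_j$ components $aM_{\nu_j}(bh)$ for $j=1,\dots,r$, with $k_1\ge1$ and all $a,b$ unknown. We assume:

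**(A)** $0<\nu_1<\dots<\nu_r\le\infty$, and the finite $\nu_j$ differ by integers.

This covers the usual list $\frac12,\frac32,\frac52,\dots,\infty$. We prove that $\mathcal H$ selects if and only if it contains 0 and at least $2k_1+4(k_2+\dots+k_r)$ positive lags. The result follows from an exact formula for the number of lags at which two mixtures of given compositions can agree.

**A variogram mixture.** For the sum of a nugget, a Matérn variogram of unknown finite smoothness and a power variogram, we prove that nine is the least $K$ for which every set of $K$ positive lags selects.

Identifiability is usually an assumption in least squares variogram fitting [11]. For an analytic model with $m$ parameters, $2m+1$ generic lags suffice [17], but this does not cover a given set of lags. Mixtures within one totally positive family belong to the theory of Chebyshev systems ([8], [9]). Sums of exponential covariances, or of Gaussian ones, are studied in [4], and their total positivity is discussed in [16]. For a bivariate Matérn model of unknown smoothness, [18] obtains identifiability using arbitrarily large distances. Wronskian methods bound the zeros of related sums by a cubic in the number of terms ([10], [3]). We know of no earlier exact threshold when several families are mixed.

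Our upper bound alternates a smoothing operation with the addition of point masses. This device appears in the zero counts for Birkhoff splines [13], lacunary polynomials [1] and Gaussian densities [7]. The main work is the converse for arbitrary lags. It is an analogue of the fundamental theorem of algebra for monosplines and of the existence of Gaussian quadratures ([14], [2]), here with several levels of smoothness and prescribed weights of both signs.

Section 2 describes the sets of lags on which two mixtures can coincide. Section 3 gives the applications to (1.1).

## 2. Description of the coincidence sets

We assume (A). Adding an unused index if necessary, we take $\nu_r=\infty$. A *mixture of type* $\mathbf k=(k_1,\dots,k_r)\ne0$ is a function

$$C(h)=\sum_{j=1}^r\sum_{i=1}^{k_j}a_{ji}M_{\nu_j}(b_{ji}h),\qquad a_{ji}>0,\quad 0<b_{j1}<\dots<b_{jk_j}.$$

We call $j$ the *level* of a term. Unless stated otherwise, zeros are counted in $(0,\infty)$ with multiplicity.

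### 2.1. Sign changes and change of level

For a signed measure $\mu\neq0$ on an interval, let $S(\mu)$ be the least $s$ such that the interval splits into $s+1$ subintervals, possibly single points, on each of which $\mu$ has one sign. We set $S(0)=-1$ and identify a function with the measure having it as density. We use three classical rules; the third is Laguerre's ([15, Part V], [8]).

- **(S1)** Adding an atom increases $S$ by at most 2. A sum of $q$ atoms has $S\le q-1$.
- **(S2)** A primitive $f$ of $\mu$ on $(0,\infty)$ satisfies $S(f)\le S(\mu)+1$. If $f(x)=\mu((0,x])$, then $S(f)\le S(\mu)$.
- **(S3)** If $\mu\ne0$ is a measure on $[0,\infty)$ and $\mathcal L\mu(u)=\int e^{-ux}\mu(dx)$ converges absolutely for $u>0$, then $\mathcal L\mu$ has at most $S(\mu)$ zeros.

Set $g_r(h,x)=e^{-xh^2}$ and, for $j<r$,

$$g_j(h,x)=\int_0^\infty e^{-h^2/(4u)}u^{\nu_j-1}e^{-xu}\,du=\Gamma(\nu_j)\,x^{-\nu_j}M_{\nu_j}(h\sqrt x).\tag{2.1}$$

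For finite $\nu$ we also recall that

$$M_\nu(z)\sim \text{const}\cdot z^{\nu-1/2}e^{-z}\qquad(z\to\infty).\tag{2.2}$$

Comparing rates of decay shows that the functions $M_\nu(bh)$ and $h^2e^{-xh^2}$, with distinct parameters, are linearly independent. In particular, a mixture determines its components.

For $2\le j<r$, let $A_j\mu$ be the result of integrating $\mu$ from 0 exactly $\nu_j-\nu_{j-1}$ times. This divides $\mathcal L\mu(u)$ by $u^{\nu_j-\nu_{j-1}}$. Let also

$$A_r\mu(x)=x^{-1}(4x)^{-\nu_{r-1}}\,\mathcal L\mu\big(1/(4x)\big).$$

The measures we use at levels $j<r$ vanish near 0 and grow at most polynomially, so all integrals converge. Each $A_j$ is injective, preserves positivity and produces a density. By (2.1), (S2) and (S3),

$$\int g_j(h,x)\,A_j\mu(x)\,dx=\int g_{j-1}(h,x)\,\mu(dx),\qquad S(A_j\mu)\le S(\mu).$$

Now consider

$$G(h)=\int g_j(h,x)\,\eta(dx)+\sum_{i>j}\int g_i(h,x)\,\pi_i(dx),$$

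where $\pi_i$ is a signed sum of at most $q_i$ atoms in $(0,\infty)$, and $\eta$ and the $\pi_i$ are not all zero. Put

$$\mu_j=\eta,\qquad \mu_i=A_i\mu_{i-1}+\pi_i\quad(i>j).\tag{2.3}$$

Then $G(h)=\mathcal L\mu_r(h^2)$. Moreover $\mu_r\ne0$, since a density cannot cancel an atom. Therefore

$$\#\{\text{zeros of }G\}\le S(\mu_r)\le S(\eta)+2\sum_{i>j}q_i.\tag{2.4}$$

### 2.2. The crossing number of two types

Given types $\mathbf k$ and $\mathbf l$, let $j$ be the first index such that both $k_1+\dots+k_j$ and $l_1+\dots+l_j$ are positive. Define

$$Z(\mathbf k,\mathbf l)=z+2\sum_{i>j}(k_i+l_i),\qquad
z=\begin{cases}2l_j&\text{if }k_i>0\text{ for some }i<j,\\ 2k_j&\text{if }l_i>0\text{ for some }i<j,\\ \min(2k_j,\,2l_j,\,k_j+l_j-1)&\text{otherwise.}\end{cases}\tag{2.5}$$

Let $C\ne C'$ have types $\mathbf k$ and $\mathbf l$. Write $C-C'=\sum_i\int g_i\,d\pi_i$ and run (2.3) from $\mu_1=\pi_1$.

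In the first case of (2.5), $\mu_j$ is a positive measure minus $l_j$ atoms. The second case is symmetric. In the third, $\mu_j$ is a sum of $k_j$ positive and $l_j$ negative atoms. Thus $S(\mu_j)\le z$ in every case, and by (2.4), $C-C'$ has at most $Z(\mathbf k,\mathbf l)$ zeros.

### 2.3. Crossings at prescribed lags

Write $Z=Z(\mathbf k,\mathbf l)$. We show that any $Z$ positive lags are the zeros of some difference $C-C'$.

We first set some terms aside. All terms of level above $j$ are kept. In the first case of (2.5), we also keep the $l_j$ negative terms of level $j$ and one positive term of lower level. The second case reduces to the first by exchanging $C$ and $C'$. In the third case, we keep $z+1$ terms of level $j$ whose signs can be arranged to alternate.

Delete the unused levels below $j$, renumber, and let $q_i$ be the number of kept terms of level $i$. Then

$$Z=q_1-1+2\sum_{i\ge2}q_i,\tag{2.6}$$

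and one of the following holds:

(a) $q_1\ge2$ and the signs at level 1 alternate;

(b) $q_1=1$, the term of level 1 is positive, $q_2\ge1$, and the terms of level 2 are negative.

We construct one combination with $Z$ zeros, and then move its zeros by continuation.

#### 2.3.1. A first configuration

If $r=1$, take a nonzero combination of $q_1$ distinct Gaussians that vanishes at $q_1-1$ points. By (S3) its weights alternate, and it has the required signs up to a global change of sign.

Let $r\ge2$. Replace each term of finite smoothness $\nu$ by $\pm e^{L\kappa}h^\nu\exp(-e^{-L\tau}h)$, with its prescribed sign. At $h=e^{Lt}$, the logarithm of its modulus divided by $L$ tends, as $L\to\infty$, to $\kappa+\nu t$ for $t\le\tau$ and to $-\infty$ for $t>\tau$. Each term is thus represented by a half-line of slope $\nu$ whose right end we may choose. At a point where one half-line is strictly highest, the sum has the sign of that term for large $L$.

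Give the half-lines of level 1 decreasing heights and increasing right ends. This produces $q_1-1$ sign changes.

Add the other terms in order of increasing level. By (a) or (b), there is always an open interval on which some half-line $\ell$, of smaller slope and opposite sign, is strictly highest. End the new half-line in that interval, slightly above $\ell$. It lies above $\ell$ only on a short interval, so it creates two new sign changes.

For large $L$ we obtain a sum $f(h)=\sum c\,h^\nu e^{-\beta h}$, with distinct $\beta$ and the prescribed signs, having at least $Z-2q_r$ sign changes.

Now let $B\to\infty$. By (2.2), $h^\nu e^{-\beta h}$ is the pointwise limit of positive multiples of $h^{1/2}e^{Bh}M_\nu((B+\beta)h)$. For the Gaussian terms, note that

$$h^{1/2}e^{Bh}\cdot e^{-Bh_0/2}e^{-Bh^2/(2h_0)}=h^{1/2}e^{-B(h-h_0)^2/(2h_0)}\longrightarrow h_0^{1/2}\,\mathbf 1_{\{h=h_0\}}.$$

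Give each Gaussian term a large coefficient and its own point $h_0$, at which $f$ has the opposite sign. Each then adds two sign changes to the limit. Signs at finitely many points persist for large $B$. We get a combination $F^0$ of the kept terms with $Z$ sign changes, hence exactly $Z$ zeros by (2.4).

Let $\mathcal F$ be the set of functions $F=\sum_i\int g_i\,d\pi_i$ in which $\pi_i$ has $q_i$ distinct atoms with the prescribed signs, and the *locations* of level 1 are those of $F^0$. By (2.6), $F$ has $Z+1$ free parameters.

Let $\mathcal D$ be the set of $H=(h_1<\dots<h_Z)\in(0,\infty)^Z$ on which some $F\in\mathcal F$ vanishes. We have shown that $\mathcal D\ne\emptyset$.

#### 2.3.2. The set $\mathcal D$ is open

Let $F\in\mathcal F$ vanish on $H$. By (2.4), these zeros are simple and there are no others. Let $W$ be the span of the derivatives of $F$ in its free parameters. It is generated by $g_1(\cdot,x)$ at the atoms of level 1, and by $g_i(\cdot,x)$ and $\partial_xg_i(\cdot,x)$ at the atoms of levels $i\geq2$.

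*Every $G\in W$ has at most $Z$ sign changes.* If $a'\ne0$, the term $ag_i(\cdot,x)+a'\partial_xg_i(\cdot,x)$ is the limit as $\varepsilon\downarrow0$ of

$$(a-a'/\varepsilon)\,g_i(\cdot,x+\varepsilon)+(a'/\varepsilon)\,g_i(\cdot,x+2\varepsilon).$$

For small $\varepsilon$, these two atoms have opposite signs and lie in a single interval of constant sign of the measure to which they are added in (2.3). Together they increase $S$ by at most 2. Choosing the values of $\varepsilon$ successively, by increasing level, exhibits $G$ as a pointwise limit of functions with at most $Z$ sign changes.

*The dimension of $W$ is $Z+1$.* For $i<r$, (2.1) shows that $\partial_xg_i(h,x)$ is a multiple of $M_{\nu_i+1}(h\sqrt x)$. So the generators are independent unless, for some $i\ge2$, we have $\nu_{i+1}=\nu_i+1$ and the levels $i$ and $i+1$ share a location. In that case $F$ would remain in the span after deleting the two generators attached to this atom of level $i+1$. The preceding count would then allow $F$ only $Z-2$ sign changes, a contradiction.

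*Only multiples of $F$ vanish on $H$.* If $G\in W$ vanishes on $H$, then $G/F$ is analytic on $(0,\infty)$. Suppose it is not constant. Choose $c$ strictly between its infimum and supremum, and different from its values on $H$. Then $G-cF$ changes sign at each point of $H$ and at least once more, which is impossible.

It follows that the evaluation map $W\to\mathbb R^Z$ at $H$ is onto. By the implicit function theorem, $\mathcal D$ is open.

#### 2.3.3. The set $\mathcal D$ is closed

Take a sequence of functions $F\in\mathcal F$ vanishing on sets $H$ that converge to a set $H^\infty$ of $Z$ distinct positive lags. We omit the index of the sequence and pass to subsequences freely. We prove the following by induction on $j$.

> After each $F$ is multiplied by a positive constant, the weights of $\pi_1,\dots,\pi_j$ converge, not all to zero, and within each of these levels the locations converge to distinct points of $(0,\infty)$.

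This is clear for $j=1$. Assume it for $j-1$, and suppose $q_j\ge1$, since otherwise there is nothing to prove. The density $w=A_j\mu_{j-1}$ converges almost everywhere to some $w^\infty\ne0$. If $j<r$, these densities vanish on a common neighbourhood of 0 and have a common polynomial bound. If $j=r$, they are uniformly bounded.

The atoms of $\pi_j$ cut $(0,\infty)$ into $q_j+1$ open intervals. Let $J$ be one of them, of fixed rank along the sequence, and let $\eta$ be the restriction of $\mu_j=w+\pi_j$ to $J^c$.

Once the density on $J$ is removed, the two atoms bounding $J$ together add at most 3 to $S(w)$. If $J$ is an end interval, its single bounding atom adds at most 1. Hence $S(\eta)\le S(w)+2q_j-1$, and

$$S(\eta)+2\sum_{i>j}q_i\le Z-1.\tag{2.7}$$

Write $\mathbf g_i(x)=(g_i(h,x))_{h\in H}\in\mathbb R^Z$. Let $V$ be the span of the vectors $\mathbf g_i(x)$, where $i>j$ and $x$ is an atom of $\pi_i$. By (2.4) and (2.7), the convex set

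$$\Big\{\int\mathbf g_j\,\rho\,d\eta:\ \rho\text{ measurable, bounded and strictly positive}\Big\}+V$$

does not contain 0. So some unit vector $\lambda$ has a nonnegative scalar product with all its elements. This forces $\lambda\perp V$ and, for $\phi=\lambda\cdot\mathbf g_j$, the measure $\phi\eta$ is nonnegative.

Since $F$ vanishes on $H$ and $\lambda\perp V$, we have $\int\phi\,d\mu_j=0$. Therefore

$$\int_J|\phi w|\ \ge\ -\int_J\phi w\ =\ \int\phi\,d\eta\ \ge\ \int_{J^c}|\phi w|.\tag{2.8}$$

Let $\lambda$ converge along a subsequence. By (2.2) and dominated convergence, $\phi w\to\phi^\infty w^\infty$ in $L^1$. The function $\phi^\infty$ is analytic. It is nonzero because the functions $g_j(h,\cdot)$, $h\in H^\infty$, decay at different rates. Thus $\int|\phi^\infty w^\infty|>0$.

By (2.8), $J$ carries at least half of this integral in the limit. Its two endpoints therefore have different limits in $[0,\infty]$. As this holds for each $J$, the locations of level $j$ converge to distinct points of $(0,\infty)$. Dividing $F$ by its largest absolute weight at levels $1,\dots,j$ and extracting a subsequence completes the induction.

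For $j=r$ we obtain a nonzero limit $F^\infty$ vanishing on $H^\infty$. If one of its weights were zero, (2.4) and (2.6) would allow it fewer than $Z$ zeros. Hence $F^\infty\in\mathcal F$ and $H^\infty\in\mathcal D$.

### 2.4. The coincidence theorem

The set of increasing $Z$-tuples of positive lags is connected, so it equals $\mathcal D$. Given such a tuple, we restore the terms set aside, at new locations and with small weights of the required signs. By the surjectivity proved in §2.3.2, a small change of the other parameters preserves the $Z$ zeros. The positive and negative terms then form distinct mixtures of types $\mathbf k$ and $\mathbf l$. A set of fewer than $Z$ lags can first be enlarged. Together with §2.2, this proves the following.

**Theorem 2.1.** *Assume (A). Let $\mathbf k,\mathbf l$ be nonzero types, and let $\mathcal H$ be any set of $K$ positive lags. There exist distinct mixtures of types $\mathbf k$ and $\mathbf l$ that agree on $\mathcal H$ if and only if $K\le Z(\mathbf k,\mathbf l)$.*

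**Comments.**

1. The case of a single level is classical. The case $\mathbf k=(1,0)$, $\mathbf l=(0,q)$ corresponds to Gaussian quadrature for a Chebyshev system [9].
2. Consider mixtures of at most $q$ components, with *unknown* smoothness indices in $\{\frac12,\frac32,\dots,\infty\}$. They are determined by $K$ positive lags if and only if $K\ge4q-1$. Indeed, (2.5) is at most $4q-2$, with equality for $\mathbf k=(1,0,q-1)$ and $\mathbf l=(0,q,0)$.
3. Assumption (A) makes $A_j$ an integration of integer order. We make no claim for general mixtures with fractional gaps.

## 3. Applications

### 3.1. From coincidence to underfitting

Suppose that $\gamma_0\in\Gamma_P$ and $\|T_n-\gamma_0\|^2<c_n/n$. Then (1.1) prefers $P$ to every model of larger dimension. By (1.2), the inequality holds with probability tending to one. The criterion of $P_0$ tends to 0 in probability, whereas that of a model $Q$ with $\gamma_0\notin\Gamma_Q$ has a positive limit.

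If $\mathcal H$ identifies, then $\gamma_0\in\Gamma_Q$ only for $Q\supseteq P_0$. So $\mathcal H$ selects, as in [5].

On the other hand, if $\gamma_0\in\Gamma_P$ for some $P$ with $p<p_0$, then

$$M_n^-\supseteq\Big\{\|T_n-\gamma_0\|<\sqrt{c_n/n}\Big\},\qquad\text{and so}\qquad\mathbb P(M_n^-)\to1.\tag{3.1}$$

### 3.2. Covariance mixtures

Let the dominating model consist of a nugget $\sigma^2\mathbf 1_{\{0\}}(h)$ and at most $k_j$ components of smoothness $\nu_j$, with $k_1\ge1$. It has $m=1+2\sum_jk_j$ parameters. Put

$$Z=Z(\mathbf k,\mathbf k)=2k_1-1+4\sum_{j\ge2}k_j.$$

By (2.4), any $Z+1$ positive lags determine the continuous part of the covariance. Lag 0 then determines the nugget. If $0\notin\mathcal H$, a nugget is invisible and (3.1) applies.

Suppose now that $\mathcal H$ has at most $Z$ positive lags, and enlarge them to exactly $Z$. Theorem 2.1 gives mixtures $C\ne C'$ of type $\mathbf k$ that agree there. We claim that $C(0)\neq C'(0)$.

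The function $(C-C')(\sqrt s)=\mathcal L\mu_r(s)$ has $Z$ positive zeros and tends to 0 at infinity. If it also vanished at 0, its derivative $-\mathcal L(x\mu_r)$ would have $Z+1$ zeros. This contradicts $S(\mu_r)\le Z$.

We may thus assume $C(0)<C'(0)$. The covariance

$$C_0=C+\big(C'(0)-C(0)\big)\mathbf 1_{\{0\}}$$

uses every component of the model. It agrees on $\mathcal H$ with $C'$, which has no nugget, so (3.1) applies again.

**Theorem 3.1.** *Assume (A) and (1.2). For the model above and any set $\mathcal H$ of $K$ lags in $[0,\infty)$, the following are equivalent:*

*(i) $\mathcal H$ identifies;*

*(ii) $\mathcal H$ selects;*

*(iii) $0\in\mathcal H$ and $K\ge m+2(k_2+\dots+k_r)$.*

*If (iii) fails, there are a true covariance and compact parameter ranges for which $\mathbb P(M_n^-)\to1$, whatever the penalty satisfying (1.2).*

**Comments.**

1. The white noise, exponential and Gaussian mixture of [5] has five parameters and needs seven lags. Thus $\{0,1,\dots,6\}$ selects, and no set of six lags does.
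2. The theorem concerns all values of the true parameter. It does not say that the values leading to underfitting are typical.

### 3.3. A variogram mixture with unknown smoothness

The second model of [5] is, for $h>0$,

$$v(h)=\sigma_1^2+\sigma_2^2\big(1-M_\nu(bh)\big)+\sigma_3^2h^c,\qquad b>0,\quad0<c\le2,\tag{3.2}$$

where we take $0<\nu<\infty$. The function $v$ determines its components through its behaviour at 0 and at infinity. Assumption (A) is not available here, and we use the following count instead. Its proof uses Rolle's theorem in the manner of [12].

#### 3.3.1. A truncated power against two monomials

**Lemma 3.2.** *Let $\kappa>-1$, and let $T(z)=\sum_{i=1}^qd_iz^{t_i}$ with $q\le2$ and all $t_i<1$. Then $L(z)=(1-z)^\kappa\mathbf 1_{\{z<1\}}-T(z)$ satisfies $S(L)\le q+2$ on $(0,\infty)$.*

*Proof.* Sign changes persist under small perturbations. We may therefore assume $q\geq1$, $\kappa\ne0,1$, $d_i\ne0$, $T(1)\ne0$, and that the $t_i$ are distinct. On $(0,1)$, put $\psi=(1-z)^\kappa$ and $y=z/(1-z)$. With $D=z\,d/dz$,

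$$(D-t_1)\psi=-(t_1+\kappa y)\psi,\qquad(D-t_2)(D-t_1)\psi=Q(y)\psi,$$

$$Q(y)=t_1t_2+\kappa(t_1+t_2-1)y+\kappa(\kappa-1)y^2.$$

Let $N$ be the number of distinct zeros of $L$ in $(0,1)$. If $q=1$, Rolle's theorem gives $N\le2$, and the only other possible sign change is at $z=1$.

Let $q=2$. If $\kappa>1$, then $(D-t_1)L$ is locally absolutely continuous on $(0,\infty)$, and $(D-t_2)(D-t_1)L=Q\psi\mathbf 1_{\{z<1\}}$. Two applications of (S2) give $S(L)\le4$.

If $\kappa<1$, then $Q$ has at most one positive root. To see this, note that $t_1+t_2-1<t_1t_2$.

- For $0<\kappa<1$, two positive roots would require $t_1t_2<0<t_1+t_2-1$, which is impossible.
- For $\kappa<0$, they would require $0<t_1+t_2-1<t_1t_2<1$. Since $\kappa^2<\kappa(\kappa-1)$, the discriminant would then be negative.

Hence $N\le3$. Also, $T$ has at most one zero. If $0<\kappa<1$, then $L$ does not change sign at 1, so $S(L)\le4$. If $\kappa<0$ and $T$ has no zero, then $S(L)\le N+1\le4$.

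Finally, suppose $\kappa<0$ and $T$ has a zero, so that $d_1d_2<0$. As a function of $\log z$, $\log T$ is concave on the interval where $T>0$, while $\log\psi$ is strictly convex. Thus $N\le2$ and $S(L)\le N+2\le4$. ∎

#### 3.3.2. Nine lags are enough

Let $F$ be the difference of two variograms (3.2), with smoothness indices $\nu\ge\nu'$. For $0<\alpha<1$, the power $h^{2\alpha}$ is a positive multiple of $\int_0^\infty(1-e^{-h^2/(4u)})u^{\alpha-1}du$. Together with (2.1), this gives

$$F(h)=F(0+)+a_0h^2+\int_0^\infty\big(1-e^{-h^2/(4u)}\big)f(u)\,\frac{du}u,$$

$$f(u)=au^\nu e^{-\beta u}-a'u^{\nu'}e^{-\beta'u}+\sum_{i=1}^qe_iu^{\alpha_i}.$$

Here $0<\alpha_i<1$ and $q\le2$, with $q\le1$ if $a_0\ne0$.

Suppose $\nu>\nu'$ and put $\kappa=\nu-\nu'-1$. Since $\nu-\alpha_i>-1$, the function $-(u^{-\nu}f)'$ is the Laplace transform of a measure

$$a\beta\,\delta_\beta+\Big(d\,x(x-\beta')^\kappa\mathbf 1_{\{x>\beta'\}}+\sum_{i=1}^qd_ix^{\nu-\alpha_i}\Big)dx,$$

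with real constants $d,d_i$. Divide the density by $x^{\kappa+1}$ and put $z=\beta'/x$. Lemma 3.2, with $t_i=\alpha_i-\nu'<1$, shows that it has at most $q+2$ sign changes; this is immediate if $d=0$. So the measure has $S\le q+4$.

If $\nu=\nu'$, the truncated power is replaced by a second atom, and $S\le q+3$. In both cases, (S3) and (S2) give $S(f)\le q+5$.

Now

$$\frac d{ds}F(\sqrt s)=\mathcal L\mu(s),\qquad\mu=a_0\delta_0+f\big(1/(4x)\big)\,dx.\tag{3.3}$$

An atom at the endpoint 0 adds at most one sign change, so $S(\mu)\le7$. By (S3) and Rolle's theorem, either $F\equiv0$ or $F$ has at most eight zeros.

#### 3.3.3. Eight lags can fail

For $0<\nu<1$, (2.1) gives

$$z^{-2\nu}\big(1-M_\nu(z)\big)=\frac1{\Gamma(\nu)}\int_0^\infty\big(1-e^{-1/(4u)}\big)u^{\nu-1}e^{-z^2u}\,du.$$

Let $\Omega_\nu(z)$ be this function divided by its value at $z=0$. It decreases strictly from 1 to 0, and it is jointly continuous on $(0,1)\times[0,\infty]$.

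For $x>0$, $0<\omega<1$, an integer $J$ and large $R$, define

$$\varphi_{x,\omega,J}(h)=h^{2\nu}\,\Omega_\nu\big(\zeta R^{-J}h\big),\qquad2\nu=1+\frac{\log x}{\log R},\qquad\zeta=\Omega_{1/2}^{-1}(\omega).$$

This is a Matérn variogram. As $R\to\infty$,

$$R^{-j}\varphi_{x,\omega,J}(R^j)\to x^j\chi_{j-J}(\omega),$$

where $\chi_i(\omega)$ equals $1$, $\omega$ or $0$ according as $i<0$, $i=0$ or $i>0$.

Consider the two variograms without nugget

$$v(h)=a\,\varphi_{x,\omega,6}(h)+\sigma h,\qquad \tilde v(h)=a'\varphi_{x',\omega',3}(h)+128\,h^{1-\log2/\log R},$$

and put $F=v-\tilde v$. For $j=1,\dots,7$, the quantity $R^{-j}\big(F(R^j)-F(1)\big)$ converges, locally uniformly in the seven parameters, to

$$\Phi_j=\sigma-2^{7-j}+ax^j\chi_{j-6}(\omega)-a'x'^{\,j}\chi_{j-3}(\omega').$$

The system $\Phi=0$ is solved successively:

| Equations | Solution |
|---|---|
| $j=7$ | $\sigma=1$ |
| $j=4,5$ | $x=3/7,\quad ax^4=7$ |
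| $j=6$ | $\omega=7/9$ |
| $j=1,2$ | $x'=48/175,\quad a'x'=700/27$ |
| $j=3$ | $\omega'=175/256$ |

In this order the Jacobian is block triangular with invertible diagonal blocks. By Brouwer's theorem, a nondegenerate zero persists under uniformly small continuous perturbations. So for every large $R$ there are parameters, converging to those in the table, for which $F(R^j)=F(1)$ for $j=1,\dots,7$. Moreover,

$$F(1)\to a+\sigma-a'-128=-505/36<0.$$

Adding the nugget $-F(1)>0$ to $v$ gives a variogram with all three components. It agrees with the two-component variogram $\tilde v$ at $1,R,\dots,R^7$. With §3.1, we obtain the following.

**Theorem 3.3.** *Consider the model (3.2), under (1.2).*

*(i) Every set of at least nine positive lags identifies and selects.*

*(ii) For all large $R$, the eight lags $1,R,\dots,R^7$ neither identify nor select. For these lags, there are a true variogram and compact parameter ranges such that $\mathbb P(M_n^-)\to1$.*

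**Comments.**

1. One may take $R$ to be an integer, so the failure occurs on a lattice. In the example, both smoothness indices tend to $\frac12$ and both power exponents tend to 1.
2. Without the power component, a nonzero $f$ has at most two zeros, because the logarithm of the ratio of its two terms is affine in $(\log u,u)$. By (3.3), any four positive lags therefore identify the Matérn variogram with nugget, including its smoothness.
3. Unlike Theorem 3.1, Theorem 3.3 does not say that every set below the threshold fails. We have not determined which sets of fewer than nine lags select in (3.2).
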